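# Promptness under Global Bounded Fairness: Cutoffs and Complexity for Disjunctive Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parameterized model checking of disjunctive guarded protocols $A\|B^n$ against Prompt-LTL\X, under the assumption that every process is scheduled with bounded delay. Jacobs, Sakr and Zimmermann left open whether this case has a cutoff. We show that no cutoff is independent of the formula, even for fixed templates in which $B$ has three states. However, every formula $\varphi$ about $A$ and $h$ copies of $B$ has the cutoff $h+2^{O(|\varphi|)}m^{2h+7}2^m$, where $m$ is the number of states of $B$. This bound does not depend on $A$. For fixed $h$ it is optimal in the worst case, up to a polynomial factor in $m$ and the constant in the exponent of $2^{O(|\varphi|)}$. For a fragment that contains prompt request–response properties, we obtain cutoffs linear in $m$. Finally, we prove that the parameterized model checking problem is PSPACE-complete, and hard already for one fixed formula.

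## 1 Introduction

A protocol designed for any number of participants describes infinitely many systems. A *cutoff* is a number of participants from which on the truth of a specification no longer changes, so that one finite instance decides correctness for all larger ones. For guarded protocols and LTL\X, cutoffs were found by Emerson and Kahlon [7], extended to fair runs by Außerlechner et al. [3], and refined by Jacobs and Sakr [9].

Prompt-LTL [11] strengthens liveness by requiring a bound on waiting times. Such a bound can only be expected if the scheduler's delays are bounded too. Jacobs, Sakr and Zimmermann [10] considered two forms of this assumption. *Local* bounded fairness bounds the delays of the processes that the formula talks about, and *global* bounded fairness bounds the delays of all processes. For disjunctive systems they obtained the cutoff $2|Q_B|+h$ for Prompt-LTL\X under local bounded fairness, and for LTL\X under global bounded fairness. They left open the combination of Prompt-LTL\X with global bounded fairness. To our knowledge, neither a cutoff nor decidability has since been established for it. This paper settles both questions.

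**Motivating Example.** A worker idles in a state $s$, passes once through a state $1$ that has no self-loop, and then idles in a state $d$. A controller has to observe some worker in state $1$ on $r+1$ occasions. The specification is violated if it does so with a long pause between any two observations. Under local bounded fairness, one worker can stay in state $1$ throughout. Under global bounded fairness, each long pause forces all workers out of state $1$, so a violation needs $r+1$ workers. A long pause thus acts as a test that certain states are empty, although disjunctive guards can only test that a state is occupied.

**Contributions.** Let $m=|Q_B|$. For disjunctive systems, $h$-indexed Prompt-LTL\X formulas and global bounded fairness, we prove the following.

- Formulas of *rank* $r$, whose violations need at most $r$ long pauses, have the cutoff $(r+2)m+h$ (Theorem 1). The case $r=0$ is the LTL\X cutoff of [10]. For $m\ge3$, no cutoff for this class is below $(r+1)(m-2)$ (Theorem 3).
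- Every formula $\varphi$ has the cutoff $h+2^{O(|\varphi|)}m^{2h+7}2^m$, whatever the template $A$ is (Theorem 2).
- For every $m\ge3$, there are instances that need $2^{\Omega(|\varphi|)}2^m$ processes. In particular, no function of the templates and $h$ is a cutoff (Theorem 4).
- Parameterized model checking is PSPACE-complete, also for a fixed formula (Theorem 5).

Our proofs build on several known ideas. We use the alternating colours and pumpable paths of Kupferman et al. [11], the copying and flooding constructions of [3,7], and a form of flooding that respects the endpoints of local runs, as in the pruning theorem of Esparza et al. [8]. We abstract a global state by its set of occupied local states. Eichler et al. [6] use this abstraction for reachability and trace properties. We also label abstract steps by relations, like the transfer graphs of Bertrand et al. [4].

The main difficulty is that repeating an abstract cycle may use up processes. Aminof et al. [2] meet a related difficulty in timed networks. We find short cycles that conserve processes by adapting the Protasov–Voynov theorem on nonnegative matrices [12], for which combinatorial proofs [1] and related polynomial length bounds [5] are known. The version we need is proved in Appendix A.

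## 2 Prompt-LTL\X, Stuttering and Colourings

### 2.1 Prompt-LTL\X

Formulas over a set $AP$ of propositions are generated by
$$\varphi::=a\mid\neg a\mid\varphi\vee\varphi\mid\varphi\wedge\varphi\mid \mathbf{F_p}\varphi\mid\varphi\,\mathbf U\,\varphi\mid\varphi\,\mathbf R\,\varphi\qquad(a\in AP).$$
They are evaluated on an infinite word $w$, at a position $i$, with a bound $k$. We have $(w,i,k)\models\mathbf{F_p}\varphi$ iff $(w,j,k)\models\varphi$ for some $j\in[i,i+k]$. The other operators, and the abbreviations $\mathbf F$ and $\mathbf G$, are as in LTL. The formulas without $\mathbf{F_p}$ form LTL\X, in which we use negation freely.

### 2.2 Stuttering and Colourings

A word $w$ is a *$d$-stretching* of $v$ if $w=v_0^{d_0}v_1^{d_1}\cdots$ with $1\le d_i\le d$. We need the following variant of the bounded stutter insensitivity introduced in [10].

**Lemma 1 (Stretching).** *If $w$ is a $d$-stretching of $v$, then*
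$$(w,0,k)\models\varphi\ \Rightarrow\ (v,0,k)\models\varphi\ \Rightarrow\ (w,0,dk)\models\varphi .$$

*Proof.* Let $f$ map each position of $w$ to the position of $v$ it stems from. We show both implications for all pairs of positions $t$ and $f(t)$, by induction on $\varphi$. Literals and Boolean connectives are immediate.

For $\mathbf U$ and $\mathbf{F_p}$, a witness position $t'\ge t$ in $w$ gives the witness $f(t')$ in $v$. Here $f(t')-f(t)\le t'-t$, and every position in $[f(t),f(t'))$ has a preimage in $[t,t')$. Conversely, a witness $j\ge f(t)$ in $v$ gives the least $t'\ge t$ with $f(t')=j$. Here $t'-t\le d(j-f(t))$, and $f$ maps $[t,t')$ into $[f(t),j)$. The failure of an $\mathbf R$-formula is an until-condition on the failures of its arguments, so the same transfer of witnesses handles $\mathbf R$. ∎

A *colouring* of $v$ adds a colour from $\{0,1\}$ to each letter, such that the colour changes infinitely often. Its *blocks* are the maximal infixes of one colour.

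**Lemma 2 (Alternating Colours [11]).** *For every $\varphi$ there is a Büchi automaton $\mathcal A$ with $2^{O(|\varphi|)}$ states that accepts only colourings and satisfies the following.*

*(a) If $K\ge1$ and $(v,0,2K)\not\models\varphi$, then $\mathcal A$ accepts the colourings of $v$ whose blocks all have length $K$.*

*(b) If $\mathcal A$ accepts a colouring of $v$ whose blocks all have length at least $k$, then $(v,0,k)\not\models\varphi$.*

*The states and transitions of $\mathcal A$ can be generated in polynomial space.*

*Proof.* Treat the colour as a proposition $\kappa$, and recursively replace each $\mathbf{F_p}\psi$ by
$$\big(\kappa\to\kappa\,\mathbf U\,(\neg\kappa\,\mathbf U\,\psi)\big)\wedge\big(\neg\kappa\to\neg\kappa\,\mathbf U\,(\kappa\,\mathbf U\,\psi)\big).$$
This asks for $\psi$ no later than the first position after the next block. In case (a) that position is at most $2K$ steps away, and in case (b) it is at least $k$ steps away. The resulting LTL formula has $O(|\varphi|)$ distinct subformulas. Let $\mathcal A$ be the standard automaton [13] for the colourings that violate it. Both claims follow by induction, since all operators are monotone. ∎

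## 3 Disjunctive Systems and Parameterized Model Checking

### 3.1 System Model

We use the model of [10]. The templates $A$ and $B$ have disjoint finite state sets $Q_A,Q_B$ and initial states $\mathsf{init}_A,\mathsf{init}_B$. Their transitions have the form $(q,g,q')$, with a *guard* $g\subseteq Q_A\cup Q_B$. Throughout, $m=|Q_B|$.

The system $A\|B^n$ consists of processes $A,B_1,\dots,B_n$, which start in their initial states. In each step, one process *moves* along a transition $(q,g,q')$. This requires a *witness*, that is, another process whose current state lies in $g$. A transition with $g=Q_A\cup Q_B$ is *unguarded*.

Runs record which process moves in each step, and taking a self-loop counts as a move. An infinite run is *$b$-fair* if every process moves in any $b+1$ consecutive steps. A *fair loop* is a finite path from a global state back to itself on which every process moves.

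### 3.2 Specifications and Cutoffs

An *$h$-indexed* formula $\varphi$ uses the states of $A,B_1,\dots,B_h$ as propositions. We call these processes *observed*, and all others *helpers*. We always assume $n\ge\max(h,1)$. Satisfaction under global bounded fairness is defined by
$$A\|B^n\models_{gb}\varphi\quad\text{iff}\quad\forall b\ \exists k\ \forall\, b\text{-fair runs }x:\ (x,0,k)\models\varphi .$$
The *parameterized model checking problem* (PMCP) asks, given $A,B,\varphi,n_0$ and $h$ in unary, whether $A\|B^n\models_{gb}\varphi$ for all $n\ge n_0$.

A number $c$ is a *cutoff* for $A,B,\varphi$ if $A\|B^n\models_{gb}\varphi\Leftrightarrow A\|B^c\models_{gb}\varphi$ for all $n\ge c$. We call $c$ a *strong cutoff* if
$$A\|B^n\not\models_{gb}\varphi\text{ for some }n\quad\Longrightarrow\quad A\|B^{n}\not\models_{gb}\varphi\text{ for all }n\ge c .$$
A strong cutoff is a cutoff. It also shows that the answer to the PMCP does not depend on $n_0$.

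## 4 Cutoffs under Global Bounded Fairness

Table 1 lists the cutoffs of this section and the lower bounds of Section 5. Section 4.1 develops a finite representation of counterexamples. We apply it to formulas of finite rank in Section 4.2, and to all formulas in Section 4.3.

**Table 1.** Cutoffs for disjunctive systems under global bounded fairness. The lower bounds are worst-case bounds for $m\ge3$.

| $h$-indexed specifications | Cutoff | Lower bound |
|---|---|---|
| Prompt-LTL\X of rank $r$ | $(r+2)m+h$ | $(r+1)(m-2)$ |
| Prompt-LTL\X | $h+2^{O(\lvert\varphi\rvert)}m^{2h+7}2^m$ | $2^{\Omega(\lvert\varphi\rvert)}2^m$ |

### 4.1 Sketches and Their Simulation

Fix $A,B$ and an $h$-indexed formula $\varphi$. For a tuple $\ell=(\alpha,q_1,\dots,q_h)\in Q_A\times Q_B^h$, let $\mathrm{obs}(\ell)$ be the set of propositions that occur in $\varphi$ and are true in $\ell$. A step of an observed process from $\ell$ *outputs* the letter $\mathrm{obs}(\ell)$. Steps of helpers output nothing. We write $\mathrm{out}(x)$ for the output of a path $x$.

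A run is *shadowed* if there is at least one helper, and every step has a witness that is $A$ or a helper.

**Lemma 3 (Shadowing).** *If $A\|B^n\not\models_{gb}\varphi$, then there is a $b$ such that, for every $k$, the system $A\|B^{2n}$ has a shadowed $b$-fair run $x$ with $(\mathrm{out}(x),0,k)\not\models\varphi$.*

*Proof.* For some $b_0$ and every $k$, there is a $b_0$-fair run that violates $\varphi$ with bound $(b_0+1)k$. Its trace is a $(b_0+1)$-stretching of its output. By Lemma 1, the output violates $\varphi$ with bound $k$.

Give each $B$-process a new helper that repeats each of its moves immediately, with the same witness. The output is unchanged, and the new run is $(2b_0+3)$-fair. Whenever an original $B$-process is used as a witness, its copy is in the same state and can be used instead. ∎

**Lemma 4 (Fair Loops).** *Let $x$ be a $b$-fair run of a system with $M$ global states. Fix a run of an automaton $\mathcal B$ on $\mathrm{out}(x)$, whose letters may carry annotations. Then any $(b+1)M|\mathcal B|$ consecutive letters contain the output of a fair loop of $x$ on which $\mathcal B$ also returns to its starting state.*

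*Proof.* Record the global state and the automaton state just before every $(b+1)$-th letter is output. Among $M|\mathcal B|+1$ records, two coincide. They are at least $b+1$ steps apart, so every process moves between them. ∎

**The Abstract Graph.** The graph $\mathcal G$ has the vertices $(\ell,S)$, where $\ell=(\alpha,q_1,\dots,q_h)$ and $\emptyset\ne S\subseteq Q_B$. The set $S$ represents the states of the helpers. In the initial vertex, $\ell$ consists of initial states and $S=\{\mathsf{init}_B\}$. Each edge $e$ has an output, a *resting set* $T_e$, and a relation $R_e$ between the sets of its source and its target. There are three kinds of edges.

1. An *observed edge* $(\ell,S)\to(\ell',S)$ lets one observed process take a transition with a guard $g$. It requires $g\cap S\neq\emptyset$ if the process is $A$, and $g\cap(S\cup\{\alpha\})\ne\emptyset$ otherwise. It outputs $\mathrm{obs}(\ell)$. If $\mathrm{obs}(\ell)=\mathrm{obs}(\ell')$, there is also a *silent* copy of the edge, which outputs nothing. In both cases $T_e=S$ and $R_e=\mathrm{id}_S$.

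2. A *helper edge* $(\ell,T\cup\{q\})\to(\ell,T\cup\{q'\})$ exists for each transition $(q,g,q')$ of $B$ and each $T\subseteq Q_B$ with $g\cap(T\cup\{\alpha\})\ne\emptyset$. It is silent, and has $T_e=T$ and $R_e=\mathrm{id}_T\cup\{(q,q')\}$.

3. A *pump* at $(\ell,S)$ is a closed walk $\lambda$ at this vertex that consists of non-silent observed edges and satisfies:
   - **(P1)** Every observed process moves on $\lambda$.
   - **(P2)** Every $q\in S$ lies on a non-empty cycle of $B$ inside $S$, each of whose guards meets $S$ or contains a state of $A$ that occurs on $\lambda$.

   Each pump $\lambda$ gives a *pump edge* from $(\ell,S)$ to itself. It has the output of $\lambda$, and $T_e=S$ and $R_e=\mathrm{id}_S$.

For a finite walk $\sigma$, let $R_\sigma$ be the composition of the relations along $\sigma$. All these relations are *bitotal*: each element of the source set has a successor, and each element of the target set has a predecessor.

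**Sketches and Threads.** A *sketch* is a path $\pi\rho^\omega$ from the initial vertex such that $\rho$ contains a pump edge. A *$k$-expansion* of the sketch is a concatenation of the outputs of its edges in which each occurrence of a pump edge contributes its output more than $k$ times. The sketch *refutes* $\varphi$ if $(v,0,k)\not\models\varphi$ for all $k$ and all $k$-expansions $v$.

Let $e_0e_1\cdots$ be a path from the initial vertex, and let $S_t$ be the set at position $t$, that is, at the source of $e_t$. A *thread* is a sequence $\tau_0\tau_1\cdots$ in $Q_B$ with $\tau_0=\mathsf{init}_B$ such that, for all $t$,

- $\tau_{t+1}=\tau_t$ or $(\tau_t,\tau_{t+1})\in R_{e_t}$, and
- $\tau_t\in S_t$ if $e_t$ is a pump edge.

The thread is *strict* if $(\tau_t,\tau_{t+1})\in R_{e_t}$ for all $t$. A family of threads, with repetitions allowed, *supports* the path if for all $t$ and all $q\in T_{e_t}$ some member has $\tau_t=\tau_{t+1}=q$, and two members do so when $e_t$ is a pump edge.

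By bitotality, a strict thread passes through every $q\in S_t$. To *flood $q$ from $t_1$ to $t_2$*, where $q\in S_{t_1}\cap S_{t_2}$, we follow a strict thread to $q$ at position $t_1$, stay in $q$ until $t_2$, and follow a strict thread afterwards. We also allow staying forever. The result is a thread, provided that $q$ belongs to the set of every pump edge passed while staying.

**Lemma 5 (Simulation Lemma).** *If a sketch refutes $\varphi$ and is supported by $c$ threads, then $A\|B^n\not\models_{gb}\varphi$ for all $n\ge h+c$.*

*Proof.* Assign a thread to each helper so that every member of the family is used. Each position $t$ of the sketch $\pi\rho^\omega$ then determines a global state $s_t$. Given $k$, we connect $s_t$ to $s_{t+1}$ as follows.

**Construction:**

1. An observed edge is simulated by one step. Its witness is $A$ or a helper resting in $S_t$.

2. For a helper edge, the helpers whose threads change take the transition of the edge, one after another. Their witness is $A$ or a helper resting in $T_{e_t}$.

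3. At a pump edge with pump $\lambda$ we have $s_t=s_{t+1}$. The helpers occupy exactly the states of $S_t$, each at least twice. Let the helpers, one at a time, walk around a simple cycle given by (P2). Before each of these transitions, let the observed processes advance along $\lambda\lambda\cdots$ until its guard is satisfied. At all times every state of $S_t$ is occupied by a helper other than the walking one, so all these moves are enabled. Finally, let the observed processes continue until they have completed a positive number of full traversals of $\lambda$. By (P1), the result is a fair loop at $s_t$. We repeat it $k+1$ times.

The lengths of these fair loops are bounded by a number $D$ that depends only on $n$, $m$ and the sketch. There are at most $n|\pi\rho|$ steps before the first loop and between consecutive loops. So the run is $b$-fair for $b=2D+n|\pi\rho|$, which is independent of $k$.

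Only steps that simulate non-silent observed edges, including those inside pumps, can change the observation. Hence the trace is a $(b+1)$-stretching of a $k$-expansion. By Lemma 1, it violates $\varphi$ with bound $k$. ∎

The next lemma leads from runs back to $\mathcal G$.

**Lemma 6 (Extraction Lemma).** *Let $x=x_0\Lambda_1x_1\Lambda_2\cdots$ be a shadowed run in which every $\Lambda_i$ is a fair loop. Then $\mathcal G$ has a path*
$$y_0\;L_1\,p_1\,L_1'\;y_1\;L_2\,p_2\,L_2'\cdots$$
*from the initial vertex whose pump edges are exactly the $p_i$, and which has the following properties.*

*(a) The walk $y_i$ outputs $\mathrm{out}(x_i)$, and each of $L_i,p_i,L_i'$ outputs $\mathrm{out}(\Lambda_i)$.*

*(b) There are finitely many strict threads such that, at every position, each pair in the relation of the current edge is used by one of them.*

*(c) Suppose that, for all $i>r$, the path $x_i$ is empty and $\Lambda_i=\Lambda_{r+1}$. Then the path continues after $y_r$ with $(L_{r+1}p_{r+1}L'_{r+1})^\omega$, and all sets on this part are contained in the set of $p_{r+1}$.*

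*Proof.* Replace every $\Lambda_i$ by $\Lambda_i\Lambda_i$. For each helper $P$ and each $q\in Q_B$, add a helper $P_q$ that repeats the moves of $P$ immediately, with one exception. If $P$ visits $q$ in $\Lambda_i$, then $P_q$ stays in $q$ from the first such visit in the first copy of $\Lambda_i$ until the corresponding visit in the second copy. The result is a shadowed run. Between the two copies of $\Lambda_i$, its helpers occupy exactly the set $V_i$ of states that helpers visit in $\Lambda_i$.

Map each global state to its observed part and its set of helper states. Map observed steps to non-silent observed edges. Map a helper step to the helper edge whose resting set consists of the states of the other helpers. Since the run is shadowed, this gives a path in $\mathcal G$. Let $y_i$, $L_i$ and $L_i'$ be its parts for $x_i$ and the two copies of $\Lambda_i$.

The observed steps of $\Lambda_i$, taken with the constant set $V_i$, form a pump at the vertex between $L_i$ and $L_i'$. Indeed, their guards are satisfied by $A$ or by $V_i$, and (P1) holds because $\Lambda_i$ is fair. For (P2), a helper that visits $q$ in $\Lambda_i$ traces a non-empty closed walk inside $V_i$, and its witnesses are $A$ or helpers in $V_i$. We insert the corresponding pump edge $p_i$.

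Property (a) holds by construction, and the local runs of the helpers give (b). For (c), note that $P_q$ and $P$ are in the same state before and after each doubled loop, so the construction repeats. ∎

### 4.2 Linear Cutoffs for Specifications of Finite Rank

Let $\psi$ range over LTL\X. A formula has *finite rank* if the following rules assign it a rank:
$$\mathrm{rk}(\psi)=0,\qquad \mathrm{rk}(\mathbf{F_p}\psi)=1,\qquad \mathrm{rk}(\psi\,\mathbf R\,\varphi)=\mathrm{rk}(\varphi\,\mathbf U\,\psi)=\mathrm{rk}(\varphi),$$
$$\mathrm{rk}(\varphi_1\wedge\varphi_2)=\max(\mathrm{rk}(\varphi_1),\mathrm{rk}(\varphi_2)),\qquad \mathrm{rk}(\varphi_1\vee\varphi_2)=\mathrm{rk}(\varphi_1)+\mathrm{rk}(\varphi_2).$$
For example, every request–response specification $\psi_0\to\bigwedge_i\mathbf G(\psi_i\to\mathbf{F_p}\psi_i')$ with LTL\X formulas $\psi_0,\psi_i,\psi_i'$ has rank $1$.

**Theorem 1 (Cutoff for Finite Rank).** *Let $A,B$ be disjunctive templates, and let $\varphi$ be an $h$-indexed Prompt-LTL\X formula of rank $r$. Then $(r+2)|Q_B|+h$ is a strong cutoff under global bounded fairness.*

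*Proof.* Suppose that some instance violates $\varphi$. We construct a refuting sketch, and then support it with $(r+2)m$ threads. The claim then follows from Lemma 5.

**The sketch.** Let $\mathcal J$ be a family of finite non-empty intervals of $\mathbb N$. In the *$\mathcal J$-semantics*, $\mathbf{F_p}\psi$ fails at $i$ iff some interval in $\mathcal J$ starts at $i$ and $\psi$ fails throughout this interval. The other operators keep their meaning. Enlarging $\mathcal J$ preserves failure, and induction on the formula gives two facts.

(i) If $(v,i,k)\not\models\varphi$, then $\varphi$ fails at $i$ in the $\mathcal J$-semantics, for some family $\mathcal J$ of $r$ intervals of size $k+1$.

(ii) If $\varphi$ fails at $i$ in the $\mathcal J$-semantics and all intervals have size greater than $k$, then $(v,i,k)\not\models\varphi$.

For (i), a conjunction needs the intervals of one conjunct, and a disjunction needs those of both disjuncts. The failure of $\psi\,\mathbf R\,\varphi'$ or $\varphi'\,\mathbf U\,\psi$ needs a failure of $\varphi'$ at no more than one position.

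Encode $r$ intervals by $r$ additional propositions. The annotated words on which $\varphi$ fails at position $0$ form a first-order definable language, so they are recognized by a Büchi automaton $\mathcal B$. Take the system and the bound $b$ from Lemma 3, and let $K=(b+1)M|\mathcal B|$ as in Lemma 4. Choose the run $x$ of Lemma 3 for $k=2rK$. Annotate its output according to (i), and fix an accepting run of $\mathcal B$.

The endpoints of the intervals cut each interval into at most $2r$ pieces of constant annotation. In each interval, choose a piece of length at least $K$. In each chosen piece, choose one fair loop by Lemma 4. Two chosen pieces are equal or disjoint, so we obtain non-overlapping loops $\Lambda_1,\dots,\Lambda_{r'}$ with $r'\le r$.

After the last interval, some pair of a global state and an accepting state recurs infinitely often. This gives a fair loop $\Lambda$ on which $\mathcal B$ returns to an accepting state. Apply Lemma 6 to the run $x_0\Lambda_1x_1\cdots\Lambda_{r'}x_{r'}\Lambda^\omega$ that follows $x$ up to $\Lambda$ and then repeats $\Lambda$. The result is a sketch.

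In a $k'$-expansion of this sketch, the output of each loop is repeated more than $k'$ times. If we repeat the annotations along with it, the word is still accepted by $\mathcal B$, and every interval has size greater than $k'$. By (ii), the sketch refutes $\varphi$.

**The threads.** Fix $q\in Q_B$, and cut the sketch at the pump edges whose sets do not contain $q$. In every resulting stretch in which $q$ occurs, flood $q$ from its first to its last occurrence, or forever if there is no last one. Take this thread twice if the stretch contains a pump edge. Since $q\in T_{e_t}$ implies $q\in S_t\cap S_{t+1}$, the threads for all $q$ together support the sketch.

Suppose that $j$ of the edges $p_1,\dots,p_{r'}$ are cuts for $q$. By Lemma 6(c), either the periodic part contains no cut, or $q$ does not occur in it. So $q$ occurs in at most $j+1$ stretches, and at most $r'-j+1$ of these contain a pump edge. Hence at most $r+2$ threads are used for $q$. ∎

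### 4.3 Cutoffs for All Specifications in Prompt-LTL\X

In general a violation may need infinitely many long pauses, so helpers have to be reused.

**Theorem 2 (Cutoff for Prompt-LTL\X with Global Bounded Fairness).** *Let $A,B$ be disjunctive templates with $|Q_B|=m$. Let $\varphi$ be an $h$-indexed Prompt-LTL\X formula, and let $\mathcal A$ be its automaton from Lemma 2. Then*
$$c\;=\;h+608\,|\varphi|\,|\mathcal A|^2\,m^{2h+7}\,2^m\;=\;h+2^{O(|\varphi|)}m^{2h+7}2^m$$
*is a strong cutoff under global bounded fairness.*

The proof consists of four lemmas about a product of $\mathcal G$ and $\mathcal A$.

**Definitions.** Let $Z$ be the set of triples $z=(a,\kappa,f)$ of a state $a$ of $\mathcal A$, a colour $\kappa$, and a flag $f\in\{0,1\}$. Thus $|Z|=4|\mathcal A|$. The graph $\mathcal G_\varphi$ has the vertices $(\ell,S,z)$. In its initial vertex, $(\ell,S)$ and $a$ are initial and $\kappa=f=0$. Its edges are as follows.

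- A silent edge of $\mathcal G$ leaves $z$ unchanged.
- A non-silent observed edge with output $o$ replaces $a$ by a successor under $(o,\kappa)$. The edge is *accepting* if this successor is accepting.
- A pump edge is available if $\mathcal A$ can read its output in colour $\kappa$ from $a$ back to $a$. It sets $f$ to $1$.
- A *switch edge* changes $(a,\kappa,1)$ to $(a,1-\kappa,0)$. It leaves $(\ell,S)$ unchanged, outputs nothing, and has the relation $\mathrm{id}_S$.

A relation on a set is *recurrent* if each of its pairs lies on a cycle of the relation. A path $\pi\rho^\omega$ from the initial vertex of $\mathcal G_\varphi$ is a *good lasso* if $\rho$ begins with an accepting edge and $R_\rho$ is recurrent.

A vertex is *named* if its state of $A$ occurs in $\varphi$. There are at most
$$N=|\varphi|\,m^h\,2^m\,|Z|$$
named vertices. The *weight* of a finite walk is the number of its edges, counted with repetitions, that start in a named vertex.

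**Lemma 7 (Cycle Lemma).** *Let $H$ be a strongly connected subgraph of $\mathcal G_\varphi$. Its token graph has an edge $(\nu,q)\to(\nu',q')$ for each edge $e:\nu\to\nu'$ of $H$ and each $(q,q')\in R_e$. Suppose that every edge of the token graph lies on a cycle. Then every edge of $H$ begins a closed walk $\rho$ of weight at most $2m^4N$ such that $R_\rho$ is recurrent.*

The proof is given in Appendix A.

**Lemma 8 (Existence of a Good Lasso).** *If $A\|B^n\not\models_{gb}\varphi$ for some $n$, then there is a good lasso $\pi\rho^\omega$ such that $\pi\rho$ has weight at most $3m^4N$.*

*Proof.* Take the system and the bound $b$ from Lemma 3, let $K=(b+1)M|\mathcal A|$, and choose the run $x$ for $k=2K$. Colour $\mathrm{out}(x)$ in blocks of length $K$, starting with colour $0$. By Lemma 2(a), $\mathcal A$ has an accepting run on this colouring. By Lemma 4, every block contains the output of a fair loop on which $\mathcal A$ returns to its starting state. Apply Lemma 6 to these loops.

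The accepting run carries over to the resulting path, since only loops of $\mathcal A$ have been repeated. Every block now contains a pump edge, so we can insert a switch edge at its end. This gives a path in $\mathcal G_\varphi$ with infinitely many accepting edges. It uses only finitely many distinct edges, because its pumps have length at most $K$.

Let $H$ consist of the edges that occur infinitely often. This graph is strongly connected and contains an accepting edge. By Lemma 6(b), each edge of its token graph is used infinitely often by one of finitely many strict threads. From some point on, that thread is a walk in the token graph, so the edge lies on a cycle.

Lemma 7 now yields $\rho$. For $\pi$, take a simple path from the initial vertex to the start of $\rho$. It has weight at most $N$. ∎

The next lemma makes the cutoff independent of $A$. It relies on the fact that $B_1,\dots,B_h$ are never used as witnesses in $\mathcal G$.

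**Lemma 9 (Shortcut Lemma).** *If there is a good lasso in which $\pi\rho$ has weight at most $W$, then there is one in which $\pi\rho$ contains at most $(4W+5)m^h|Z|$ occurrences of pump edges.*

*Proof.* Call an edge of $\pi\rho$ *critical* if it is the first edge of $\rho$ or has a named endpoint. There are at most $2W+2$ critical edges. Removing them leaves at most $2W+3$ pieces. Each piece lies within $\pi$ or within $\rho$, and its edges have only unnamed endpoints.

Suppose that two pump edges of one piece start in vertices with the same components $(q_1,\dots,q_h,z)$. Let $\sigma$ be the walk from the source of the first to the source of the second. Modify $\sigma$ as follows:

- Keep the components $(q_1,\dots,q_h,z)$ constant.
- Delete all pump edges, all switch edges, and all edges of $B_1,\dots,B_h$.
- Keep the helper edges, and use the silent copy of every edge of $A$.

The deleted edges change neither $\alpha$ nor $S$, and their relations are identities. The guard conditions of the remaining edges do not involve $q_1,\dots,q_h$. The silent copies exist because $A$ moves between states that do not occur in $\varphi$. So we obtain a walk with the same endpoints and the same relation as $\sigma$, but without pump edges. Substituting it for $\sigma$ leaves the lasso good.

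We repeat this until every piece has at most $m^h|Z|$ pump edges. Adding the critical edges gives the bound. ∎

**Lemma 10 (Bounding Lemma).** *If there is a good lasso in which $\pi\rho$ contains $p$ occurrences of pump edges, then $A\|B^n\not\models_{gb}\varphi$ for all $n\ge h+2m^3(p+2)$.*

*Proof.* We turn the lasso into a refuting sketch, and support it with $2m^3(p+2)$ threads. The claim then follows from Lemma 5.

**The sketch.** Concatenate the outputs along the lasso, repeating that of each pump edge more than $k$ times, and give each letter the current colour. By the definition of $\mathcal G_\varphi$, the automaton $\mathcal A$ accepts this word. The word is therefore a colouring, so $\rho$ contains a switch edge.

The flag forces a pump edge before the first switch and between any two switches. Hence $\rho$ contains a pump edge, and all blocks have length greater than $k$. Now drop the component $z$ and the switch edges. By Lemma 2(b), the result is a sketch that refutes $\varphi$. We again call it $\pi\rho^\omega$. The relation $R_\rho$ is unchanged.

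**The threads.** Cut $\pi$ and $\rho$, separately, at all pump edges. This gives $p+2$ stretches of positions.

1. For each stretch of $\pi$ and each state $q$ occurring in it, flood $q$ from its first to its last occurrence in the stretch.

2. Let $S$ be the set at the start of $\rho$, and let $\rho_{<t}$ consist of the first $t$ edges of $\rho$. Consider a stretch $I$ of $\rho$, a state $o\in S$, and a state $q$ such that $(o,q)\in R_{\rho_{<t}}$ for some $t\in I$. Let $t_1$ and $t_2$ be the first and the last such $t$.

   Define a *segment* along one copy of $\rho$. It follows the relations from $o$ to $q$ at position $t_1$, stays in $q$ until $t_2$, and then follows the relations to some $o'\in S$ at the end of $\rho$. Since $(o,q)\in R_{\rho_{<t_2}}$, we have $(o,o')\in R_\rho$.

   By recurrence, $(o,o')$ lies on a cycle of $R_\rho$ of some length $d\le m$. Realize the other pairs of this cycle by segments that follow the relations. Use $d$ threads, which are strict along $\pi$, reach the $d$ states of the cycle, and then run through the $d$ segments cyclically forever. In *every* copy of $\rho$, one of these threads stays in $q$ from $t_1$ to $t_2$.

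3. Take every thread twice.

Strictness is broken only inside stretches, so all these sequences are threads. There are at most $2m^3(p+2)$ of them.

It remains to check support. Let $e$ be the edge at position $t$ of $\rho$, and let $q\in T_e$. By bitotality, some $o$ has $(o,q)\in R_{\rho_{<t}}$. Consider the segment for $o$, $q$ and the stretch of $t$. It has $t_1\le t\le t_2$. If $e$ is a pump edge, the segment remains in $q$ across $e$, because $R_e$ is an identity. Otherwise $t+1$ lies in the same stretch, and $(q,q)\in R_e$ gives $t+1\le t_2$. In both cases two threads rest in $q$. The argument for $\pi$ is the same, without $o$. ∎

*Proof of Theorem 2.* Suppose that some instance violates $\varphi$. By Lemmas 8 and 9, there is a good lasso with
$$p+2\;\le\;(12m^4N+5)m^h|Z|+2\;\le\;19\,m^{h+4}N|Z| .$$
By Lemma 10, every instance with $n\ge h+38\,m^{h+7}N|Z|$ violates $\varphi$. This number equals $c$. ∎

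## 5 Lower Bounds and Complexity

The formulas in this section mention only states of $A$, so they are $h$-indexed for every $h$. The template $B$ always has $u+2$ states: the initial state $s$, a state $d$, and *cells* $1,\dots,u$. It always has the unguarded transitions $s\to s$, $d\to d$, and $i\to d$ for every cell $i$. No transition leads from another state to $s$.

### 5.1 A Lower Bound for Finite Rank

**Theorem 3 (Lower Bound for Finite Rank).** *For all $r\ge0$ and $m\ge3$, there are disjunctive templates with $|Q_B|=m$ and a formula $\varphi$ of rank $r$ such that $A\|B^n\models_{gb}\varphi$ iff $n<(r+1)(m-2)$.*

*Proof.* Let $u=m-2$, and add unguarded transitions $s\to i$ to $B$. The template $A$ is a line of $r+1$ groups of *tests*. Each group consists of $u$ transitions with the guards $\{1\},\dots,\{u\}$. The $i$-th group ends in a state $w_i$ with an unguarded self-loop. Let
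$$\varphi=\mathbf G\neg w_{r+1}\ \vee\ \bigvee_{i=1}^r\mathbf G(w_i\to\mathbf{F_p}\neg w_i).$$

Consider a $b$-fair run that violates $\varphi$ with a bound $k>b$. Process $A$ passes all tests and spends more than $k$ positions in each of $w_1,\dots,w_r$. A $B$-process visits at most one cell, and stays there for at most $b+1$ positions. So the $(r+1)u$ tests have distinct witnesses.

Conversely, let $n\ge(r+1)u$. Serve each test by a fresh process, which then moves to $d$. In each of $w_1,\dots,w_r$, let all processes take their self-loops in turn $k+1$ times. In $w_{r+1}$, do so forever. This run violates $\varphi$ with bound $k$, and its fairness bound is independent of $k$. ∎

### 5.2 An Exponential Lower Bound

**Theorem 4 (Lower Bound for Prompt-LTL\X).** *There are formulas $\varphi_j$ of size $O(j)$, each with one occurrence of $\mathbf{F_p}$, and for every $m\ge3$ there are disjunctive templates $A,B$ with $|Q_B|=m$, such that for all $j\ge1$*
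$$A\|B^n\models_{gb}\varphi_j\quad\text{iff}\quad n<(2^{m-2}-1)(2^j+1).$$
*In particular, already for $m=3$, no number is a cutoff for these templates and all Prompt-LTL\X formulas.*

For the proof we use the cells as a memory. A *rule* $\gamma$ has sets of cells $\mathrm{Pre}_\gamma$, $\mathrm{Del}_\gamma$ and $\mathrm{Add}_\gamma$, of which the last two are disjoint. It applies to a set $X\supseteq\mathrm{Pre}_\gamma$ and yields $(X\setminus\mathrm{Del}_\gamma)\cup\mathrm{Add}_\gamma$. A sequence of rules is *executable* if it can be applied starting from $\emptyset$.

**Construction.** A finite set of rules determines the following templates.

- The initial state of $A$ is $\mathit{hub}$. For each rule $\gamma$, a separate line leads from $\mathit{hub}$ to a state $e_\gamma$. It has one transition with guard $\{i\}$ for each $i\in\mathrm{Pre}_\gamma$, followed by an unguarded transition. From $e_\gamma$ there are unguarded transitions to itself and to $\mathit{hub}$.
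- In $B$, we add $s\to i$ with guard $\{e_\gamma\mid i\in\mathrm{Add}_\gamma\}$, and $i\to i$ with guard $Q_A\setminus\{e_\gamma\mid i\in\mathrm{Del}_\gamma\}$.

The arrivals of $A$ in $\mathit{hub}$ divide a run into *rounds*. A round that visits $e_\gamma$ *performs* $\gamma$. Let
$$\mathit{quick}=\mathbf F\big(\mathit{hub}\wedge(\mathit{hub}\ \mathbf U\ (\neg \mathit{hub}\wedge\mathbf{F_p}\,\mathit{hub}))\big).$$
This formula fails with bound $k$ iff every absence of $A$ from $\mathit{hub}$ lasts more than $k$ positions.

**Lemma 11 (Simulation of Rules).**

*(a) Let $\gamma_0\gamma_1\cdots$ be an infinite executable sequence with $\sum_t|\mathrm{Add}_{\gamma_t}|\le n$. Then there is a $b$ such that, for every $k$, some $b$-fair run of $A\|B^n$ performs this sequence and violates $\mathit{quick}$ with bound $k$.*

*(b) Let a $b$-fair run violate $\mathit{quick}$ with a bound $k\ge(u+1)(b+1)$. If a round performs $\gamma$, starts with the occupied cells $X$ and ends with the occupied cells $X'$, then $\mathrm{Pre}_\gamma\subseteq X$ and $X'\subseteq(X\setminus\mathrm{Del}_\gamma)\cup\mathrm{Add}_\gamma$.*

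*Proof.* (a) In the round for $\gamma$, let $A$ walk to $e_\gamma$. Move one process from $s$ into each cell of $\mathrm{Add}_\gamma$, and move all processes in cells of $\mathrm{Del}_\gamma$ to $d$. Every process now has an enabled self-loop. Perform $k+1$ sweeps in which each process takes its self-loop once, and return $A$ to $\mathit{hub}$. At most $n+u+2$ steps precede the first sweep or separate consecutive sweeps. So the fairness bound is independent of $k$.

(b) During the round, a cell can be entered only while $A$ is in $e_\gamma$, and only if it belongs to $\mathrm{Add}_\gamma$. The tests come before that, so $\mathrm{Pre}_\gamma\subseteq X$. Process $A$ spends at most $u(b+1)$ positions inside the line, and hence at least $b+2$ positions in $e_\gamma$. Every process moves during this time, and a process in a cell of $\mathrm{Del}_\gamma$ can only move to $d$. ∎

*Proof of Theorem 4.* Let $u=m-2$, and take the following rules.

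- For $1\le i\le u$, the rule $\mathrm{inc}_i$ has $\mathrm{Pre}=\mathrm{Del}=\{1,\dots,i-1\}$ and $\mathrm{Add}=\{i\}$.
- The rule $\dagger$ has $\mathrm{Pre}=\mathrm{Del}=\{1,\dots,u\}$ and $\mathrm{Add}=\emptyset$.
- The rules $\mathtt0$ and $\mathtt1$ have three empty sets.

The *digit word* of a run is the sequence of rules from $\{\mathtt0,\mathtt1,\dagger\}$ that it performs. Let $\mathrm{bin}(i)$ be the $j$-bit representation of $i$, least significant bit first, and let
$$\beta_j=\dagger\,\mathrm{bin}(0)\,\dagger\,\mathrm{bin}(1)\,\dagger\cdots\dagger\,\mathrm{bin}(2^j-1)\,\dagger .$$
This word contains $2^j+1$ occurrences of $\dagger$. Appendix B gives an LTL\X formula $\chi_j$ of size $O(j)$, independent of $u$, with two properties. If a run satisfies $\chi_j$, then its digit word is infinite and starts with $\beta_j$. If its digit word is $\beta_j\mathtt1^\omega$, then it satisfies $\chi_j$. Put $\varphi_j=\mathit{quick}\vee\neg\chi_j$.

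Suppose that $A\|B^n\not\models_{gb}\varphi_j$. Take a violating run with $k$ large enough for Lemma 11(b). Give a set $X$ of occupied cells the value $\sum_{i\in X}2^{i-1}$. By that lemma, a round increases the value by at most one, and it can do so only if a process leaves $s$. A round for $\dagger$ starts with the value $2^u-1$ and ends with the value $0$. Since the initial value is $0$, at least $(2^u-1)(2^j+1)$ processes leave $s$.

Conversely, take $\beta_j\mathtt1^\omega$, and insert before each $\dagger$ the $2^u-1$ increments that count from $0$ to $2^u-1$. This sequence is executable, and the sizes of its sets $\mathrm{Add}$ sum to $(2^u-1)(2^j+1)$. By Lemma 11(a), every instance with at least that many $B$-processes violates $\varphi_j$. ∎

### 5.3 Complexity

Although the cutoff is exponential, the PMCP can be solved without constructing the cutoff system.

**Theorem 5 (Complexity of the PMCP).** *The PMCP for disjunctive systems and Prompt-LTL\X under global bounded fairness is PSPACE-complete. It is PSPACE-hard for a fixed formula that mentions only two states of $A$.*

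*Proof.* **Membership.** By Lemmas 8 and 10, the answer is negative iff $\mathcal G_\varphi$ has a good lasso. We guess one edge by edge, and store only the current vertex, the first vertex of $\rho$, and the relation of the part of $\rho$ guessed so far.

For a pump edge, we guess its pump step by step, together with the loop of $\mathcal A$. We record the observed processes that move and the states of $A$ that occur. These data determine (P1), and they reduce (P2) to reachability in $B$. All of this takes polynomial space, so Savitch's theorem gives membership in PSPACE.

**Hardness.** Fix a deterministic linear bounded automaton with a PSPACE-complete language, which accepts in a unique state with its head on the first position. For a given input, use a cell for each pair of a tape position and a tape symbol, and for each pair of a tape position and a control state. A configuration is then a set of cells. Take the following rules.

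- A reset rule has no precondition, adds the initial configuration, and deletes all other cells.
- For each position and each machine transition, a rule tests the current state and symbol there and updates the configuration.
- A rule $\mathit{goal}$ tests for acceptance and changes nothing.

Let $\varphi=\mathit{quick}\vee\mathbf G\neg e_{\mathit{goal}}$. If the input is accepted, apply Lemma 11(a) to the reset rule, followed by the accepting computation and $\mathit{goal}^\omega$. This shows that all sufficiently large instances violate $\varphi$.

Conversely, suppose that some instance violates $\varphi$, and take a violating run to which Lemma 11(b) applies. By induction on the rounds, the performed rules are executable, and the occupied cells form a subset of the set that they compute. That set is empty or a reachable configuration. Since $A$ reaches $e_{\mathit{goal}}$, its test succeeds at the start of some round, so the input is accepted. ∎

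## 6 Conclusions

For disjunctive systems under global bounded fairness, the cutoff $2|Q_B|+h$ does not extend from LTL\X to Prompt-LTL\X, and no other formula-independent bound can replace it. It does extend to $(r+2)|Q_B|+h$ for formulas of rank $r$. For arbitrary formulas, there is a cutoff that is independent of $A$ and exponential in both $|Q_B|$ and $|\varphi|$. Both exponentials are necessary, yet the PMCP is in PSPACE.

We have not optimized the factor $m^{2h+7}$. The exact dependence on $h$ remains open, as does the exact cutoff for rank $r$, which lies between $(r+1)(m-2)$ and $(r+2)m+h$.

## A Proof of Lemma 7

Let $\nu$ be the source of the given edge, and let $S$ be its set. In this proof, a *tour* is a possibly empty closed walk at $\nu$ in $H$. We write $p\to_Wq$ for $(p,q)\in R_W$, and $p\sim q$ if $p\to_Wq$ for some tour $W$. By assumption, reachability in the token graph is symmetric, so $\sim$ is an equivalence relation on $S$.

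Two states $p,q\in S$ *merge* if $p\to_Wt$ and $q\to_Wt$ for some tour $W$ and some $t$. They *fork* if $t\to_Wp$ and $t\to_Wq$ for some $W$ and $t$. Both relations are reflexive, symmetric, and contained in $\sim$. Steps 1 and 2 establish the Protasov–Voynov partition in our setting (cf. [1,12]).

**Step 1: Two states fork iff they merge.** Call a subset of $S$ *free* if no two distinct elements merge. If two states do not merge, then neither do any of their successors under a common tour. In particular, these successors are distinct.

Suppose that $t\to_Wp$ and $t\to_Wq$, but $p$ and $q$ do not merge. Let $I$ be a free set of maximum size. It contains some $t'\sim t$, since otherwise $I\cup\{t\}$ would be a larger free set. Move all elements of $I$ along a tour that takes $t'$ to $t$. This gives a free set of the same size, so we may assume $t\in I$.

Now choose a $W$-successor of each element of $I\setminus\{t\}$, and add $p$ and $q$. This is a free set of size $|I|+1$, a contradiction. So states that fork also merge. The converse follows by reversing all edges and relations, which preserves bitotality and the assumption on the token graph.

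**Step 2: Tours permute classes.** Write $p\approx q$ if $p$ and $q$ merge. Let $p\to_Wp'$ and $q\to_Wq'$. If $p,q$ fork, then so do $p',q'$. If $p',q'$ merge, then so do $p,q$. By Step 1,
$$p\approx q\iff p'\approx q'. \tag{1}$$
To see that $\approx$ is transitive, let $p\approx q\approx o$. Take a tour $W$ that leads both $p$ and $q$ to a state $t$, and let $o\to_Wo'$. By (1) we have $t\approx o'$, so $p$ and $o$ merge.

Thus $\approx$ is an equivalence relation. By (1) and bitotality, each tour $W$ induces a permutation $\sigma_W$ of its classes such that
$$R_W\subseteq\bigcup_C C\times\sigma_W(C).$$

**Step 3: Every class $C$ has a tour $W_C$ with $C\times C\subseteq R_{W_C}$ and weight at most $(2m^3-1)N$.** Two equivalent states can be merged by a tour of weight at most $m^2N$. To obtain it, take a simple path in the graph of triples $(\nu',p,q)$ that tracks two states along a walk in $H$. Such a path visits each vertex of $H$ at most $m^2$ times.

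Put a pebble on each state of $C$. While two pebbles lie on different states, merge them by such a tour. Move the other pebbles along the same tour, keeping pebbles together once they have met. By (1), the pebbles always lie in a common class. After at most $m-1$ merges, we have a tour $U$ and a state $t$ with $C\times\{t\}\subseteq R_U$.

Symmetrically, there are a tour $V$ and a state $o$ with $\{o\}\times C\subseteq R_V$. Both $U$ and $V$ have weight at most $(m-1)m^2N$. Since $t\sim o$, a simple path in the token graph gives a tour $Y$ of weight at most $mN$ with $t\to_Yo$.

The tour $W_C=UYV$ satisfies $C\times C\subseteq R_{W_C}$. Its weight is at most $(2(m-1)m^2+m)N\le(2m^3-1)N$.

**Step 4: The recurrent tour.** Call a tour $W$ *full on* $C$ if $C\times\sigma_W(C)\subseteq R_W$. By bitotality and Step 2, appending $W_{\sigma_W(C)}$ to $W$ makes it full on $C$, and appending further tours keeps it full on $C$.

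Start with a simple cycle of $H$ that begins with the given edge. It has weight at most $N$. Make it full on each class in turn. The resulting tour $\rho$ has weight at most $N+m(2m^3-1)N\le2m^4N$, and
$$R_\rho=\bigcup_C C\times\sigma_\rho(C).$$
Since $\sigma_\rho$ is a permutation, every pair of $R_\rho$ lies on a cycle of $R_\rho$. ∎

## B The Formula $\chi_j$

We first describe the usual binary counter on infinite words over $\{\mathtt0,\mathtt1,\dagger\}$, using the next operator $\mathbf X$. Write $\mathbf Y$ for $\mathbf X^{j+1}$, and let
$$\begin{aligned}
\mathit{start}&=\dagger\wedge\mathbf X(\mathtt0\wedge\mathbf X(\mathtt0\wedge\cdots\mathbf X(\mathtt0\wedge\mathbf X\dagger)\cdots))\qquad(j\text{ zeros}),\\
\mathit{copy}&=\big((\mathtt0\wedge\mathbf Y\mathtt0)\vee(\mathtt1\wedge\mathbf Y\mathtt1)\big)\ \mathbf U\ (\dagger\wedge\mathbf Y\dagger),\\
\mathit{carry}&=(\mathtt1\wedge\mathbf Y\mathtt0)\ \mathbf U\ (\mathtt0\wedge\mathbf Y\mathtt1\wedge\mathbf X\,\mathit{copy}),\\
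\theta_j&=\mathit{start}\wedge\mathbf G\big((\dagger\wedge\mathbf X(\mathtt1\,\mathbf U\,\mathtt0))\to\mathbf X\,\mathit{carry}\big).
\end{aligned}$$
The formula $\theta_j$ has size $O(j)$. It forces every infix $\dagger\,\mathrm{bin}(i)\,\dagger$ with $i<2^j-1$ to be followed by $\mathrm{bin}(i+1)\,\dagger$. Hence all its models start with $\beta_j$. The word $\beta_j\mathtt1^\omega$ is a model, since the premise of the implication is false at its last two occurrences of $\dagger$.

To evaluate $\theta_j$ on the digit word of a run, put $\mathit{gap}=\neg e_{\mathtt0}\wedge\neg e_{\mathtt1}\wedge\neg e_\dagger$. Define a translation $\psi\mapsto\psi^*$ that replaces each letter $\gamma$ by $e_\gamma$, commutes with the Boolean connectives, and satisfies
$$\begin{aligned}
(\mathbf X\psi)^*&=\neg \mathit{gap}\ \mathbf U\ \big(\mathit{gap}\wedge(\mathit{gap}\ \mathbf U\ (\neg \mathit{gap}\wedge\psi^*))\big),\\
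(\psi_1\mathbf U\psi_2)^*&=(\mathit{gap}\vee\psi_1^*)\ \mathbf U\ (\neg \mathit{gap}\wedge\psi_2^*),\\
(\mathbf G\psi)^*&=\mathbf G(\mathit{gap}\vee\psi^*).
\end{aligned}$$
Between any two digits, $A$ visits $\mathit{hub}$, where $\mathit{gap}$ holds. Suppose that the digit word is infinite. Then, by induction on $\psi$, the formula $\psi^*$ holds at a position belonging to the $i$-th digit iff $\psi$ holds at position $i$ of the digit word. Therefore
$$\chi_j=\mathbf{GF}\,\mathit{gap}\ \wedge\ \mathbf{GF}\,\neg \mathit{gap}\ \wedge\ \big(\mathit{gap}\ \mathbf U\ (\neg \mathit{gap}\wedge\theta_j^*)\big)$$
holds on a run iff its digit word is infinite and satisfies $\theta_j$. It is an LTL\X formula of size $O(j)$. ∎
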